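\documentclass{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{hyp}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1:}\ }

\begin{document}

\title{Time reversal realizes the idealized case of Adaptive Multilevel Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With exact resampling, Adaptive Multilevel Splitting estimates a small probability $p$ from $O(\log^2p)$ samples. For a multidimensional diffusion, Br\'ehier, Leli\`evre and Rousset realize this idealized case by taking the committor as reaction coordinate, but the committor already determines $p$. We show that it is not needed. For overdamped Langevin dynamics, and for kinetic Langevin dynamics with a linear reaction coordinate, we assume a Poincar\'e inequality on the level sets of the reaction coordinate. We prove that if each copied trajectory is repeatedly reversed in time and regrown, the algorithm is close in total variation to the idealized one. The number of reversals depends logarithmically on the barrier height and not on the dimension. In the absence of deep intermediate wells, the total simulated time is polynomial. Under the same assumptions, the usual algorithm can require exponentially many particles.
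\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Let $(Y_t)$ be a Langevin dynamics in dimension $d$ and $\xi$ a real function of the position, called the reaction coordinate. Set $A=\{\xi\le0\}$ and $B=\{\xi\ge a\}$. Start the dynamics just outside $A$, with the law of the exits from $A$ at equilibrium, and stop it in $A\cup B$. If $X$ is the largest value of $\xi$ along this trajectory, the quantity to be computed is
\[
p=\PP(X\ge a).
\]
Multiplied by the frequency of exits from $A$, which is easy to measure, it gives the frequency of transitions from $A$ to $B$. We write $L=-\log p$. Direct simulation needs about $e^L/\epsilon^2$ trajectories for a relative error $\epsilon$.

Adaptive Multilevel Splitting (AMS) \cite{CG} keeps $n$ trajectories. It repeatedly replaces the $k$ with the lowest scores $X$ by new ones whose scores exceed the current level $Z$. Br\'ehier, Leli\`evre and Rousset \cite{BLR} analyze the \emph{idealized case}, where the new scores are independent with law $\mathcal L(X\mid X>Z)$. The law of the estimator then depends only on $(n,k,p)$, and about $(L^2+L)/\epsilon^2$ samples suffice. They also explain why this case is out of reach when $d\ge2$ \cite[Section 2.2.3]{BLR}. A new trajectory inherits the point where its parent first reached the level $Z$. This is harmless if $\xi$ is the committor, that is, the probability of reaching $B$ before $A$. But knowing the committor amounts to having solved the problem.

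We remove this obstacle by using time reversal. Run the dynamics from the inherited point until it falls back into $A$, and read the result backwards. This gives a path from $A$ to the same level, whose first entrance is the \emph{last exit} of the path just simulated. We repeat this operation $m$ times before growing the new trajectory.

Our hypothesis is that the Gibbs measure conditioned on each level set of $\xi$ satisfies a Poincar\'e inequality. Its constant enters through a dimensionless number $\Theta$, defined in Section~\ref{sec:algo}. The unit of $\xi$ is chosen so that the free energy varies by at most $1$ per unit, and then $L\le Ca$. Throughout, $C$ denotes universal constants. In particular, they do not depend on $d$.

We obtain three results. First, the reversal kernel $K_\ell$ at level $\ell$ preserves the exact entrance law $\nu_\ell$, and it has a spectral gap however rare the level is (Theorem~\ref{th:gap}):
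\begin{equation}\label{eq:i1}
\boxed{\Var_{\nu_\ell}(K_\ell f)\le e^{-1/(C\Theta)}\Var_{\nu_\ell}(f).}
\end{equation}
Second, for all $n$ and $k$, the resulting estimator has nearly the idealized law (Theorem~\ref{th:ideal}):
\begin{equation}\label{eq:i2}
\boxed{m\ge C\Theta\log(an/\delta)\quad\Longrightarrow\quad
\big\|\mathcal L(\hat p)-\mathcal L(\hat p_{\rm ideal})\big\|_{TV}\le\delta .}
\end{equation}
Third, the number of trajectories needed for a relative error $\epsilon$ is at most (Corollary~\ref{cor:cost})
\begin{equation}\label{eq:i3}
\boxed{C\,\Theta\,\frac{(1+L)^2}{\epsilon^2}\,\log\frac a\epsilon .}
\end{equation}
These results have the following complements.
\begin{enumerate}[(i)]
\item For $k=1$, each final trajectory is close in total variation to an exact reactive trajectory.
\item If the free energy has no deep intermediate well, the total \emph{duration} of the simulated trajectories can be made polynomial in $a$, $\Theta$ and $1/\epsilon$ (Theorem~\ref{th:time}).
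\item Without reversals, the same hypotheses allow an exponential cost, already for $d=2$ (Proposition~\ref{pr:example}).
\end{enumerate}

Some comments on the scope are in order. Our hypothesis is the usual criterion for a good coordinate in free energy computations and coarse-graining \cite{L09,LL}. It does not require the level sets of $\xi$ to be close to those of the committor. It does exclude channels separated by a high barrier inside a level set. The method needs a dynamics whose time reversal can be simulated, and in the kinetic case we treat only linear $\xi$. As in \cite{BLR}, we ignore time discretization. We do not claim exact unbiasedness, although \eqref{eq:i2} bounds the bias by $\delta$.

We now turn to earlier work. The idealized case with $k=1$ goes back to \cite{GHM}. For a general reaction coordinate, AMS is unbiased \cite{BGGLR} and, for elliptic diffusions and $k=1$, asymptotically normal \cite{CDGR}. The general bound on the asymptotic variance in \cite{CDGR} is $2p(1-p)$, which is no better than direct simulation. At low temperature the relative variance can indeed be exponentially large \cite{CMR}. One response is to learn the committor or a substitute for it; see \cite{PSL}, and \cite{Fan}, where reversed relaxations serve as training data.

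The moves that we use come from transition interface sampling. Time reversal appears in \cite{vEB}, its combination with forward shooting from an interface in \cite{Bo}, and related moves in \cite{RDvE}. Van Erp \cite{vE06} showed on a two-dimensional model that such methods are much less sensitive to $\xi$ than forward splitting; his review \cite{vE12} also compares them with equilibrium reactive flux methods. Time reversal gives provably efficient algorithms for Jackson networks \cite{Bl}. We know of no earlier bound like \eqref{eq:i1} for a path sampling move, and of no polynomial, dimension-free guarantee for a splitting algorithm under an equilibrium hypothesis of this kind.

The difficulty in \eqref{eq:i1} is that $\nu_\ell$ is an unknown nonequilibrium measure. Our main observation is that it need not be computed. The variance lost in one reversal is the quadratic variation of a martingale. Above the level, a trajectory started from $\nu_\ell$ has the Gibbs measure as its occupation measure, up to an exponentially large or small constant. This constant appears twice in the argument and cancels. What remains is an equilibrium inequality for harmonic functions in a slab. No boundary trace estimate is needed, so the grazing trajectories of the kinetic dynamics cause no trouble. The slab inequality uses two-scale arguments as in \cite{L09} and test functions from hypocoercivity \cite{DMS,AAMN,CLW,BFLS}. The proof of \eqref{eq:i2} is a coupling in the spirit of \cite{MMS,LCV}, adapted to random levels.

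Section~\ref{sec:algo} defines the algorithm, and Section~\ref{sec:exc} gives the properties of excursions on which it rests. We prove \eqref{eq:i1} in Section~\ref{sec:gap} and \eqref{eq:i2} in Section~\ref{sec:ideal}. The cost estimates are stated in Section~\ref{sec:cost} and proved in Section~\ref{sec:proofs}.

\section{The Adaptive Multilevel Splitting algorithm with time reversal}\label{sec:algo}

\subsection{The two dynamics}
The position $q$ belongs to the product of a Euclidean space and a flat torus, of total dimension $d$. The functions $V$ and $\xi$ are smooth, and the inverse temperature is included in $V$. Set
\[
\mu=e^{-V}dq,\qquad \dv_V\Psi=\dv\Psi-\nabla V\cdot\Psi,\qquad \Delta_V=\dv_V\nabla .
\]
In the \emph{overdamped case}, $Y=q$ solves
\[
dq_t=-\nabla V(q_t)\,dt+\sqrt2\,dW_t .
\]
We then set $\pi=\mu$, and $R$ is the identity. In the \emph{kinetic case}, the position space is the product of $\R$ and a torus, $\xi(q)=q_1$, and $Y=(q,v)$ solves
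\[
dq_t=v_t\,dt,\qquad dv_t=-\nabla V(q_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t .
\]
We then set $\pi=\mu\otimes\mathcal N(0,I)$ and $R(q,v)=(q,-v)$. The generator is denoted by $\G$. The quantity $Q(u)=\G(u^2)-2u\G u$ equals $2|\nabla u|^2$ in the first case and $2\gamma|\nabla_vu|^2$ in the second.

The target $a\ge2$ is an integer. We write $\Sigma_z=\{\xi=z\}$ and $S_\ell=\{\ell<\xi<\ell+1\}$, and $\tau_z$ is the hitting time of $\Sigma_z$. The surface measure is $dS$.

\begin{hyp}[Units]\label{h:units}
In the overdamped case, $\{0\le\xi\le a\}$ is nonempty and compact, and for some $\gamma>0$ we have on this set
\[
\gamma\le|\nabla\xi|^2\le1,\qquad |\Delta_V\xi|\le|\nabla\xi|^2 .
\]
In the kinetic case, $0<\gamma\le1$, and $|\partial_1V|\le\gamma^{2/3}$ and $\nabla^2V\ge-I$ everywhere.
\end{hyp}

\begin{hyp}[Mixing in the level sets]\label{h:P}
There is $\Gamma\ge1$ such that, for all $z\in[0,a]$ (all $z\in\R$ in the kinetic case), the conditional law $\mu_z\propto e^{-V}|\nabla\xi|^{-1}dS$ on $\Sigma_z$ satisfies
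\[
\Var_{\mu_z}(\psi)\le\Gamma\int|\nabla\psi|^2\,d\mu_z\qquad\text{for all smooth }\psi .
\]
\end{hyp}

Both assumptions hold throughout the paper, and we set $\Theta=\Gamma/\gamma$.

Assumption~\ref{h:units} is essentially a normalization. In the overdamped case, suppose that $\xi$ has no critical point on the compact set in question. It then suffices to multiply $\xi$ by a bound on $|\Delta_V\xi|/|\nabla\xi|^2$ and to rescale lengths. In the kinetic case, suppose that $|\partial_1V|\le F$, that $\nabla^2V\ge-F'I$ and that the friction is $\gamma_0$. It then suffices to measure length and time in a unit $w\le\min(\gamma_0^{-1},\gamma_0^2F^{-3},F'^{-1/2})$. In particular, take $V=\beta V_0$ with a fixed physical friction. Then $a$ and $\Theta$ are polynomial in $\beta$ as soon as the conditional Poincar\'e constants are.

\subsection{The probability to be estimated}
For $\ell\in\{1,\dots,a-1\}$ we define the \emph{$\ell$-confined dynamics}. In the overdamped case, it is reflected normally on $\Sigma_0$ and $\Sigma_{\ell+1}$. In the kinetic case, we add $U(-q_1)+U(q_1-\ell-1)$ to $V$. Here $U$ is a fixed smooth convex function, zero on $\R_-$ and quadratic near $+\infty$.

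The confined dynamics coincides with the original one up to $\tau_0\wedge\tau_{\ell+1}$. It is ergodic, and its finite invariant measure $\pi_\ell$ equals $\pi$ on $\{0\le\xi\le\ell+1\}$. We do not normalize $\pi_\ell$. The stationary process $(Y_t)_{t\in\R}$ has the same law as $(RY_{-t})_{t\in\R}$.

An \emph{excursion} is the restriction of $Y$ to a connected component of $\{t:\xi(Y_t)>0\}$, shifted to start at time $0$. Let $\NN_\ell$ be the intensity of excursions per unit time:
\[
\NN_\ell(\Phi)=\E_{\pi_\ell}\sum_{\omega\text{ starting in }[0,1)}\Phi(\omega),\qquad \NN=\NN_{a-1}.
\]
The \emph{score} of $\omega$ is $X(\omega)=a\wedge\max\xi(\omega)$. If $X\ge\ell$, the \emph{ascent} to level $\ell$ is the part of $\omega$ up to $\tau_\ell$, and its endpoint is the \emph{entrance state}.

Set $c_\ell=\NN(X\ge\ell)$. Under $\NN(\cdot\mid X\ge\ell)$, let $\Pi_\ell$ be the law of the excursion stopped in $B$, and $\nu_\ell$ the law of the entrance state. Our goal is to estimate
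\[
p=\Pi_1(X\ge a)=c_a/c_1=\PP_{\nu_1}(\tau_a<\tau_0).
\]
The law $\nu_1$ is the one observed on $\Sigma_1$ in a simulation near $A$, which involves no rare event. We need a single sample from it.

\subsection{Description of the algorithm}
A \emph{reversal at level $\ell$} from a state $y$ runs the $\ell$-confined dynamics from $y$ until $\tau_0$. Let $O$ be the state at the last visit to $\Sigma_\ell$. The part of the path after this visit, read backwards and transformed by $R$, is an ascent from $A$ to $RO$. The reversal returns this ascent. We set
\[
K_\ell f(y)=\E_yf(RO).
\]

A \emph{trial at level $\ell$ with seed $y$} performs $m$ reversals. The first starts from $y$, and each of the others from the endpoint of the previous ascent. The last ascent is then continued by the original dynamics until $\tau_0\wedge\tau_a$, and the whole trajectory is returned. A trial thus consists of $m+1$ runs of the dynamics.

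\begin{algo}[AMS with time reversal]\label{algo}
The parameters are $1\le k<n$, $m\ge1$ and a highest reversal level $N\in\{1,\dots,a-1\}$.

\noindent{\bf Initialization:} Draw a seed from $\nu_1$. Generate $\omega_1,\dots,\omega_n$ by $n$ trials at level $1$ with this seed. Set $J=0$.

\noindent{\bf Iterations:} Let $Z$ be the $k$-th smallest score. If $Z<a$, set $\ell=\min(\lfloor Z\rfloor,N)$ and remove the $k$ lowest particles. To replace each of them, choose one of the $n-k$ survivors uniformly and take its entrance state at level $\ell$ as seed. Repeat trials at level $\ell$ with this seed until one has a score larger than $Z$. Then increase $J$ by one and iterate.

\noindent{\bf End of the algorithm:} When $Z=a$, return the particles and
\[
\hat p=\Big(1-\frac kn\Big)^{J}\,\frac1n\,{\rm Card}\{i:X(\omega_i)\ge a\}.
\]
\end{algo}

The \emph{idealized algorithm} is obtained by replacing every trial at level $\ell$ with an independent sample from $\Pi_\ell$. An accepted sample then has law $\Pi_1(\cdot\mid X>Z)$. The scores therefore follow exactly Algorithm 2.1 of \cite{BLR}.

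\section{Excursions and invariance of the entrance law}\label{sec:exc}

Define a weight $b_\ell$, equal to zero outside $S_\ell$, by
\[
b_\ell=|\nabla\xi|^2\ \text{ (overdamped)},\qquad b_\ell=2|v_1|\chi^2\ \text{ (kinetic)},\qquad\text{where }\chi=4(\xi-\ell)(\ell+1-\xi).
\]

\begin{lemme}\label{l:cross}
There is a universal $\kappa>0$ with the following property. Let $1\le\ell\le a-1$ and $y\in\Sigma_\ell$, with $v_1\ge0$ in the kinetic case. Then
\[
\PP_y(\tau_{\ell+1}<\tau_0)\ge\kappa,\qquad 
\E_y\Big[1\wedge\int_0^{\tau_0\wedge\tau_{\ell+1}}b_\ell(Y_t)\,dt\Big]\ge\kappa .
\]
\end{lemme}

\pf{} We follow $x=\xi(Y)-\ell$ until it leaves $(-1,1)$.

In the overdamped case, use the clock $dr=|\nabla\xi|^2dt$. Then $x$ is the sum of $\sqrt2\,\tilde W_r$, with $\tilde W$ a Brownian motion, and of a drift whose rate is bounded by $1$. The event that $|\sqrt2\,\tilde W_r-16r|\le1/8$ for all $r\le1/8$ has a universal positive probability. On this event $|x-16r|\le1/4$. So $x$ exits at $1$, after spending at least $1/32$ units of this clock in $(0,1)$.

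In the kinetic case,
\[
\dot x_t+\gamma x_t=v_1(0)-\int_0^t\partial_1V(q_{t'})\,dt'+\sqrt{2\gamma}\,W^1_t .
\]
For $t=\gamma^{-1/3}r$, the right side is at least $\gamma^{1/3}(\sqrt2\,\tilde W_r-r)$, where $\tilde W$ is a Brownian motion. Consider the event that $\sqrt2\,\tilde W_r\ge10r-1/2$ for all $r\le1$. On this event
\[
x\ge\int_0^re^{-\gamma^{2/3}(r-r')}\Big(9r'-\frac12\Big)dr'\ge\frac{9r^2}{2e}-\frac12 ,
\]
so $x$ exits at $1$. Since $|v_1|\,dt=|dx|$, a path that crosses $S_\ell$ satisfies $\int b_\ell\,dt\ge2\int_0^1\chi^2dx>1$. \qed

\begin{propo}\label{pr:exc}
Let $1\le\ell\le a-1$.
\begin{enumerate}[(i)]
\item We have $0<c_\ell\le\pi(b_\ell)/\kappa$ and $c_{\ell+1}\ge\kappa c_\ell$. In particular $L\le Ca$.
\item For the $\ell$-confined dynamics and any $\phi\ge0$,
\begin{equation}\label{eq:kac}
c_\ell\,\E_{\nu_\ell}\int_0^{\tau_0}\phi(Y_t)\,dt\le\int_{\xi>0}\phi\,d\pi_\ell ,
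\end{equation}
with equality if $\phi=0$ on $\{\xi\le\ell\}$. The inequality also holds for the original dynamics stopped at $\tau_0\wedge\tau_a$, with $\pi$ restricted to $\{0<\xi<a\}$ on the right.
\item We have $\nu_\ell K_\ell=\nu_\ell$. A trial whose seed has law $\nu_\ell$ has law $\Pi_\ell$.
\item Under $\Pi_1$, the score has no atom in $[1,a)$.
\end{enumerate}
\end{propo}

\pf{} By stationarity, the pairs (starting time, excursion) have intensity $dt\otimes\NN_\ell$. We therefore get the same measure $\NN_\ell$ if we count excursions by any other time attached to them. Counting by final times shows that $\NN_\ell$ is invariant under time reversal composed with $R$. Counting by entrance times at level $\ell$, which are stopping times, gives the Markov property after $\tau_\ell$. Moreover, if $|\omega|$ is the duration of $\omega$,
\begin{equation}\label{eq:campbell}
\NN_\ell\Big(\int_0^{|\omega|}\Phi(\omega,t)\,dt\Big)=\E_{\pi_\ell}\big[\Phi(\omega^0,t^0);\ \xi(Y_0)>0\big],
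\end{equation}
where $\omega^0$ is the excursion in progress at time $0$ and $t^0$ is its age.

Let $\alpha$ be the ascent to level $\ell$. Take $\Phi=f(\alpha)\one_{t<|\alpha|}/|\alpha|$ on $\{X\ge\ell\}$, and $\Phi=0$ elsewhere. Given $Y_0$, the processes $(Y_t)_{t\ge0}$ and $(RY_{-t})_{t\ge0}$ are independent copies of the dynamics, started from $Y_0$ and $RY_0$. The right side of \eqref{eq:campbell} thus involves only $\pi$ on $\{0<\xi<\ell\}$ and the dynamics stopped at $\tau_0\wedge\tau_\ell$. Hence the ascents to level $\ell$ have the same intensity under $\NN_\ell$ as under $\NN$.

Taking $\Phi=\phi(\omega_t)$, under $\NN_\ell$ and under $\NN$, gives (ii). At this stage $c_\ell\nu_\ell$ is read as the intensity of the entrance states. The choice $\phi=b_\ell$ and Lemma~\ref{l:cross} then give (i).

A reversal started from $\nu_\ell$ simulates the part after $\tau_\ell$ of an excursion with law $\NN_\ell(\cdot\mid X\ge\ell)$. It returns the ascent of the reversed excursion, which has the same law as the ascent of the original one. This proves (iii).

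For (iv), the overdamped dynamics exceeds any level $z\in[1,a)$ immediately after hitting it. In the kinetic case, $t\mapsto\xi(Y_t)$ is a stationary $C^1$ process with a bounded marginal density. By Bulinskaya's lemma \cite[Chapter 1]{AW}, such a process almost surely has no critical point at a given level. \qed

\medskip
By (iv) and \cite[Section 2.3]{BLR}, the results of \cite{BLR} apply to the idealized algorithm.

\section{The reversal kernel has a spectral gap}\label{sec:gap}

\begin{theo}\label{th:gap}
There is $\rho\le e^{-1/(C\Theta)}$ such that, for all $1\le\ell\le a-1$ and all bounded $f$,
\[
\Var_{\nu_\ell}(K_\ell f)\le\rho^2\Var_{\nu_\ell}(f).
\]
\end{theo}

In other words, the first entrance and the last exit of an excursion have maximal correlation at most $\rho$. We first deduce the theorem from the following equilibrium inequality, which is proved afterwards.

\begin{propo}\label{pr:harm}
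Let $u$ be bounded and smooth on $S_\ell$, with $\G u=0$. Then there is $c\in\R$ such that
\[
\int b_\ell\,(u-c)^2\,d\pi\le C\Theta\int_{S_\ell}Q(u)\,d\pi .
\]
\end{propo}

\subsection{Proof of Theorem \ref{th:gap}}
Start the $\ell$-confined dynamics from $\nu_\ell$, and consider the bounded martingale $M_t=\E[f(RO)\mid\mathcal F_t]$. We have $M_0=K_\ell f(Y_0)$, and $RO$ has law $\nu_\ell$. Hence
\[
\mathcal D:=\Var_{\nu_\ell}(f)-\Var_{\nu_\ell}(K_\ell f)=\E(M_\infty-M_0)^2 .
\]
For $y\in S_\ell$, set $u(y)=\E_yf(RO)$. If $t<\tau_0$ and $Y_t\in S_\ell$, the last visit to $\Sigma_\ell$ is still to come, so $M_t=u(Y_t)$. The function $u$ has the mean value property in $S_\ell$. It thus solves $\G u=0$ there, and it is smooth by H\"ormander's theorem. We keep only the quadratic variation of $M$ accumulated in $S_\ell$, and use the equality case of \eqref{eq:kac}:
\begin{equation}\label{eq:qv}
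\mathcal D\ge\E\int_0^{\tau_0}(\one_{S_\ell}Q(u))(Y_t)\,dt=\frac1{c_\ell}\int_{S_\ell}Q(u)\,d\pi .
\end{equation}

Let $c$ be given by Proposition~\ref{pr:harm}. Define the stopping times
\[
\zeta_r=\inf\Big\{t:\int_0^{t\wedge\tau_0}b_\ell(Y_{t'})\,dt'>r\Big\}.
\]
For $\phi\ge0$, a change of variables gives
\[
\int_0^\infty\phi(Y_{\zeta_r})\one_{\zeta_r<\infty}\,dr=\int_0^{\tau_0}(\phi b_\ell)(Y_t)\,dt .
\]
In particular, for almost every $r$ with $\zeta_r<\infty$, we have $Y_{\zeta_r}\in S_\ell$. Therefore
\[
(M_0-c)^2\one_{\zeta_r<\infty}\le2(M_{\zeta_r}-M_0)^2+2(u(Y_{\zeta_r})-c)^2\one_{\zeta_r<\infty}.
\]
Take expectations and integrate over $r\in[0,1]$. Lemma~\ref{l:cross} says that $\int_0^1\PP(\zeta_r<\infty\mid Y_0)\,dr\ge\kappa$. Optional stopping gives $\E(M_{\zeta_r}-M_0)^2\le\mathcal D$. Using \eqref{eq:kac} again, then Proposition~\ref{pr:harm} and \eqref{eq:qv}, we get
\[
\kappa\Var_{\nu_\ell}(K_\ell f)\le2\mathcal D+\frac2{c_\ell}\int b_\ell(u-c)^2d\pi\le C\Theta\,\mathcal D .
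\]
Thus $\Var_{\nu_\ell}(f)\ge(1+\kappa/(C\Theta))\Var_{\nu_\ell}(K_\ell f)$. Since $\Theta\ge1$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{pr:harm} in the overdamped case}
Let $\sigma_z=e^{-V}|\nabla\xi|\,dS$ on $\Sigma_z$, and $s(z)=\sigma_z(1)$. We call $-\log s$ the free energy. For a smooth function $\psi$ of the position, set
\[
\psi_z=\sigma_z(\psi)/s(z),\qquad D(z)=\sigma_z\big(|\nabla\psi|^2/|\nabla\xi|^2\big).
\]
By the coarea formula, $\int\sigma_z(\psi)\,dz=\int\psi|\nabla\xi|^2d\mu$ and $\int D\,dz=\int|\nabla\psi|^2d\mu$. The next lemma holds in both cases.

\begin{lemme}\label{l:two}
We have $|s'|\le s$, and
\begin{equation}\label{eq:slice}
\sigma_z\big((\psi-\psi_z)^2\big)\le\Gamma D(z),\qquad s(z)\,(\partial_z\psi_z)^2\le4\Gamma D(z).
\end{equation}
If $w\ge0$ is a nonincreasing function of $|z-\ell-\frac12|$, then
\begin{equation}\label{eq:slab}
\int_{S_\ell}(\psi-\psi_{\ell+1/2})^2\,w(\xi)\,|\nabla\xi|^2d\mu\le2\Gamma\int_{S_\ell}|\nabla\psi|^2\,w(\xi)\,d\mu .
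\end{equation}
\end{lemme}

\pf{} The first inequality in \eqref{eq:slice} follows from Assumption~\ref{h:P} and $|\nabla\xi|\le1$. The divergence theorem gives
\[
\partial_z\sigma_z(\psi)=\sigma_z\Big(\frac{\nabla\psi\cdot\nabla\xi+\psi\Delta_V\xi}{|\nabla\xi|^2}\Big).
\]
This shows that $|s'|\le s$. By the Cauchy--Schwarz inequality, it also shows that
\[
s\,|\partial_z\psi_z|=\Big|\sigma_z\Big(\frac{\nabla\psi\cdot\nabla\xi+(\psi-\psi_z)\Delta_V\xi}{|\nabla\xi|^2}\Big)\Big|\le\sqrt{sD}+\sqrt{s\Gamma D},
\]
which is the second inequality.

Put $z_0=\ell+\frac12$. We have $(\psi_z-\psi_{z_0})^2\le(z-z_0)\int_{z_0}^z(\partial_{z'}\psi_{z'})^2dz'$. Also $(ws)(z)\le2(ws)(z')$ for $z'$ between $z_0$ and $z$. Hence
\[
\int_\ell^{\ell+1} ws\,(\psi_z-\psi_{z_0})^2dz\le\frac14\int_\ell^{\ell+1} ws\,(\partial_z\psi_z)^2dz\le\Gamma\int_\ell^{\ell+1} wD\,dz.
\]
Adding the first inequality of \eqref{eq:slice}, integrated against $w$, gives \eqref{eq:slab}. \qed

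\medskip
In the overdamped case, Proposition~\ref{pr:harm} is \eqref{eq:slab} with $w=1$.

\subsection{Proof of Proposition \ref{pr:harm} in the kinetic case}
Now $Q(u)$ controls only the velocity gradient, so we must use the equation. Let $\bar u(q)$ be the Gaussian average of $u(q,\cdot)$. Norms are those of $L^2(\pi)$ or $L^2(\mu)$, with the Hilbert--Schmidt norm on matrices.

\begin{lemme}\label{l:mom}
Let $\Omega$ be an open set of positions. Let $u$ be smooth on $\Omega\times\R^d$, with $u$, $\nabla_vu$ and $\G u$ square integrable. For every vector field $\Psi\in H^1_0(\Omega,\mu)$,
\[
\Big|\int\bar u\,\dv_V\Psi\,d\mu\Big|\le\|\nabla_vu\|\big(\|\nabla\Psi\|+\|\Psi\|\big)+\|\G u\|\,\|\Psi\| .
\]
\end{lemme}

\pf{} By density, we may take $\Psi$ smooth with compact support. The operator $v\cdot\nabla_q-\nabla V\cdot\nabla_v$ is antisymmetric in $L^2(\pi)$. Testing $\G u$ against $v\cdot\Psi$, with a cutoff in $v$ that is then removed, gives
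\[
\int(\G u)\,v\cdot\Psi\,d\pi=-\int u\Big(\sum_{i,j}v_iv_j\partial_i\Psi_j-\nabla V\cdot\Psi\Big)d\pi-\gamma\int\nabla_vu\cdot\Psi\,d\pi .
\]
By Gaussian integration by parts in $v_i$, the first integral on the right equals
\[
\int\bar u\,\dv_V\Psi\,d\mu+\int\sum_{i,j}(\partial_{v_i}u)\,v_j\,\partial_i\Psi_j\,d\pi .
\]
The Cauchy--Schwarz inequality and $\gamma\le1$ conclude the proof. \qed

\medskip
We may assume that $\nabla_vu$ is square integrable on $S_\ell$. For $\varepsilon\in(0,1)$, let $w=(\chi+\varepsilon)^2$, and let $\|\cdot\|_w$ be the norm of $L^2(S_\ell,w\mu)$. Put $g=\bar u-c^{\varepsilon}$, where $c^{\varepsilon}$ is the mean of $\bar u$ under $w\mu$. Let $\phi\in H^2(S_\ell)$ solve
\[
\dv_V(w\nabla\phi)=wg
\]
with Neumann boundary conditions. By \eqref{eq:slab}, $\|\nabla\phi\|_w^2\le2\Gamma\|g\|_w^2$. Since $\chi$ is concave, $\nabla^2(V-\log w)\ge-I$. The boundary is flat, so the integrated Bochner formula has no boundary term. It gives
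\[
\|\nabla^2\phi\|_w^2\le\|g\|_w^2+\|\nabla\phi\|_w^2\le3\Gamma\|g\|_w^2 .
\]

The field $\Psi=\chi(\chi+\varepsilon)\nabla\phi$ belongs to $H^1_0(S_\ell)$. Since $\chi\le1$ and $|\chi'|\le4$, we have
\[
\|\Psi\|+\|\nabla\Psi\|\le C\sqrt\Gamma\,\|g\|_w,\qquad 
\dv_V\Psi=\chi(\chi+\varepsilon)\,g+\varepsilon\chi'\partial_1\phi .
\]
As $\int\dv_V\Psi\,d\mu=0$, we may replace $\bar u$ by $g$ in Lemma~\ref{l:mom}. This yields
\[
\int\chi(\chi+\varepsilon)g^2d\mu\le C\sqrt\Gamma\,\|\nabla_vu\|\,\|g\|_w+4\|g\|_\infty\|\nabla\phi\|_w\Big\|\frac{\varepsilon}{\chi+\varepsilon}\Big\| .
\]
Let $\varepsilon\to0$. The last term vanishes by dominated convergence, and $c^\varepsilon$ tends to a limit $c$. We obtain
\[
\int_{S_\ell}\chi^2(\bar u-c)^2d\mu\le C\Gamma\|\nabla_vu\|^2 .
\]
For each $q$, integration by parts and the Gaussian Poincar\'e inequality bound the Gaussian average of $|v_1|(u-c)^2$ by $C(\bar u-c)^2$ plus $C$ times the Gaussian average of $|\nabla_vu|^2$. Thus $\int b_\ell(u-c)^2d\pi\le C\Gamma\|\nabla_vu\|^2$. Since $Q(u)=2\gamma|\nabla_vu|^2$, this is the claim. \qed

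\section{Reduction to the idealized case}\label{sec:ideal}

\begin{theo}\label{th:ideal}
Let $N=a-1$, $1\le k<n$, $\delta\in(0,\frac12)$ and $m\ge C\Theta\log(an/\delta)$. Let $E$ be any measurable set of trajectories. Algorithm~\ref{algo} can be coupled with the idealized algorithm so that, with probability at least $1-\delta$:
\begin{enumerate}[(i)]
\item both return the same $J$, the same $\hat p$ and the same values $\one_E(\omega_1),\dots,\one_E(\omega_n)$;
\item both perform at most $C\big(n(1+L)+\log(1/\delta)\big)$ trials.
\end{enumerate}
\end{theo}

A spectral gap controls most seeds but not all of them, and the algorithm chooses its seeds adaptively. The next proposition handles this by a backward induction. It allows any $N$, and it includes a time limit for later use.

\begin{propo}\label{pr:couple}
Let $T\ge1$ be an integer, let $\eta=\delta/(4aT^2)$, and assume that $\rho^{m-1}\le\eta^3$. Let $t\in(0,\infty]$. Assume that, for each $\ell\le N$, a trial whose seed has law $\nu_\ell$ contains a run longer than $t$ with probability at most $\eta^2$. Then the two algorithms can be coupled so that, with probability at least $1-\delta$, during the first $T$ trials they take the same decisions, the values of $\one_E$ and $\one_{X\ge a}$ agree, and no run is longer than $t$.
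\end{propo}

\pf{} \emph{Bins.} By Proposition~\ref{pr:exc}(iv), each interval $[j,j+1)$ with $1\le j<a$ can be cut into $\lceil1/\eta\rceil$ intervals, each containing the score with $\Pi_j$-probability at most $\eta$. The same bound then holds under every $\Pi_\ell$. These intervals and the point $\{a\}$ are called bins.

\emph{Bad seeds.} For $i=T+1,T,\dots,1$, we construct sets $\mathcal B^i_\ell$ of states on $\Sigma_\ell$ such that
\begin{equation}\label{eq:bad}
\mathcal B^{i}_\ell\supset\mathcal B^{i+1}_\ell,\qquad \nu_\ell(\mathcal B^i_\ell)\le2\eta(T+1-i).
\end{equation}
Start from $\mathcal B_\ell^{T+1}=\emptyset$, and suppose that the sets $\mathcal B_j^{i+1}$, $j\le N$, are given. Consider a trajectory produced at level $\ell$. Its \emph{$i$-th mark} is the symbol $\dagger$ if it reaches some level $j\in\{\ell,\dots,N\}$ with an entrance state in $\mathcal B_j^{i+1}$. Otherwise the mark consists of the bin of its score and the value of $\one_E$. There are at most $4a/\eta\le\eta^{-2}$ possible marks.

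Let $f_h(y)$ be the probability of the mark $h$ in a trial with seed $y$ and a single reversal. With $m$ reversals, this probability is $K_\ell^{m-1}f_h(y)$. Under $\Pi_\ell$ it is $\nu_\ell(f_h)$, by Proposition~\ref{pr:exc}(iii). Theorem~\ref{th:gap} and the Cauchy--Schwarz inequality give
\[
\int\sum_h\big|K_\ell^{m-1}f_h-\nu_\ell(f_h)\big|\,d\nu_\ell\le\rho^{m-1}\sum_h\sqrt{\nu_\ell(f_h)}\le\rho^{m-1}\eta^{-1}\le\eta^2 .
\]
We form $\mathcal B^i_\ell$ by adding two sets to $\mathcal B_\ell^{i+1}$. The first consists of the seeds at which the integrand exceeds $\eta$. The second consists of the seeds for which a run longer than $t$ has probability more than $\eta$. By Markov's inequality, each has $\nu_\ell$-measure at most $\eta$. This proves \eqref{eq:bad}.

\emph{Coupling.} Under $\Pi_\ell$, given that level $j$ is reached, the entrance state has law $\nu_j$. So the mark $\dagger$ has probability at most $2\eta T(a-1)$. Suppose that the $i$-th trial is at level $\ell$ in both algorithms, and that its seed is not in $\mathcal B^i_\ell$. Conditionally on the whole past, couple it with a sample from $\Pi_\ell$ through a maximal coupling of the $i$-th marks. Except with probability $2aT\eta$, the two marks are equal and different from $\dagger$, and no run is longer than $t$. In that case, by \eqref{eq:bad}, the new trajectory supplies no bad seed to any later trial.

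The initial seed lies in $\mathcal B^1_1$ with probability at most $2\eta T$. Two of the first $T$ idealized scores share a bin other than $\{a\}$ with probability at most $\eta T^2/2$. If none of these failures occurs, the scores of the two algorithms have the same order and the same integer parts. The decisions depend only on these data and on the choices of parents, which we take identical. So the coupling continues up to trial $T$. After a failure, we let the algorithms evolve independently. The total failure probability is at most
\[
2\eta T+2aT^2\eta+\eta T^2/2\le\delta. \qquad\qed
\]

\pf{ of Theorem \ref{th:ideal}} By \cite[Section 3.2]{BLR}, in the idealized algorithm $J$ is the number of points in $(0,L)$ of a renewal process. Its steps are distributed as the $k$-th smallest of $n$ independent standard exponential variables. Such a step can be written
\[
\sum_{i=0}^{k-1}\frac{e_i}{n-i}\ \ge\ \frac1n\sum_{i=0}^{k-1}e_i,
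\]
with independent standard exponential variables $e_i$. The number $kJ$ of replacements is thus stochastically dominated by a Poisson variable of mean $nL$. For $r=\lceil2nL+\log(3/\delta)\rceil$, we get
\[
\PP(kJ\ge r)\le e^{(e-1)nL-r}\le\delta/3.
\]

Since $Z<\ell+1$, each idealized trial is accepted with conditional probability at least $\kappa$. By Chernoff's bound, $\lceil4r/\kappa\rceil$ trials yield fewer than $r$ acceptances with probability at most $e^{-r}\le\delta/3$. We now apply Proposition~\ref{pr:couple} with $T=n+\lceil4r/\kappa\rceil$, $t=\infty$ and $\delta/3$ in place of $\delta$. Because $L\le Ca$, we have $\log(1/\eta)\le C\log(an/\delta)$, so the condition on $m$ is met. \qed

\section{Computational cost: results}\label{sec:cost}

\subsection{Number of trajectories}
We first count runs of the dynamics, which play the role of the samples in \cite{BLR}. For $k=1$, the idealized estimator is unbiased with relative variance $e^{L/n}-1$ \cite{GHM,BLR}. The idealized final particles are independent, with the law $\Pi_a$ of reactive trajectories. Chebyshev's inequality and Theorem~\ref{th:ideal}, in which $E$ is arbitrary, give the following result.

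\begin{cor}\label{cor:cost}
Let $k=1$ and $N=a-1$.
\begin{enumerate}[(i)]
\item Let $\epsilon\in(0,\frac12)$, $n=\lceil100(1+L)\epsilon^{-2}\rceil$ and $m=\lceil C\Theta\log(a/\epsilon)\rceil$. With probability at least $9/10$, we have $|\hat p-p|\le\epsilon p$ and the number of runs is bounded by \eqref{eq:i3}.
\item If $n\ge2$ and $m\ge C\Theta\log(an/\delta)$, the law of each final particle is within $\delta$ of $\Pi_a$ in total variation.
\end{enumerate}
\end{cor}

In (i), any upper bound on $L$ may be used in place of $L$.

\subsection{Total simulated time}
A run can be long for two reasons. It may be trapped in a well between $A$ and $B$, as in the usual algorithm. A reversal started beyond the top of the barrier may also take a long time to return to $A$. We measure the first effect by a constant $H$, and we avoid the second by placing $N$ at the top.

\begin{hyp}\label{h:H}
There is $H\ge1$ such that $s(z)\le Hs(z')$ whenever $z'\in[0,a]$ and $z$ lies between $z'$ and $N$.
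\end{hyp}

Thus $\log H$ bounds the depth of the intermediate free energy wells. For a single barrier whose top is within distance $1$ of $N$, one can take $H=e$, whatever the height of the barrier. Moving $N$ by one unit multiplies $H$ by at most $e$.

\begin{theo}\label{th:time}
Let Assumption~\ref{h:H} hold, and let $\epsilon\in(0,\frac12)$. Take $k=1$, $n=\lceil C_1a\epsilon^{-2}\rceil$ and $m=\lceil C_2\Theta\log(a\Theta H/\epsilon)\rceil$, for suitable universal constants $C_1$ and $C_2$. For both dynamics, with probability at least $9/10$, we have $|\hat p-p|\le\epsilon p$ and the total duration of all runs is at most
\[
C\,\Theta^3H^3a^6\,\epsilon^{-2}\log^2(a\Theta H/\epsilon).
\]
\end{theo}

We have not tried to optimize the exponents of $\Theta$, $H$ and $a$.

\subsection{Comparison with the usual algorithm}
By the usual algorithm we mean AMS with $k=1$, started from $n$ independent samples of $\nu_1$, with the branching rule of \cite[Section 2.2.3]{BLR}. Its sensitivity to $\xi$ is well known \cite{BGGLR,CMR,vE12}. The following example shows that our assumptions do not protect it.

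\begin{propo}\label{pr:example}
There are $c>0$ and overdamped dynamics in dimension $2$, indexed by the large integers $\beta$, which satisfy all our assumptions with $a=2\beta$, $\Theta\le C\beta^2$ and $H=e$, and which have the following property. If $nM\le e^{c\beta}$, the average of $M$ independent estimates given by the usual algorithm is less than $e^{-c\beta}p$ with probability at least $1-e^{-c\beta}$.
\end{propo}

\section{Proof of the computational cost estimates}\label{sec:proofs}

We bound the Green operators in Section~\ref{sec:green}. These bounds control both the duration of the runs and the probability of going from level $N$ to $B$, and Theorem~\ref{th:time} follows in Section~\ref{sec:time}. The example is treated in Section~\ref{sec:ex}.

\subsection{Bounds on the Green operators}\label{sec:green}
Let $G_\ell f(y)=\E_y\int_0^{\tau_0}f(Y_t)\,dt$ for the $\ell$-confined dynamics, acting on $L^2(\pi_\ell)$. Let $G$ be the analogous operator for the dynamics killed on $A\cup B$. Set
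\[
H_\ell=\max\{s(z)/s(z'):0\le z'\le z\le\ell+1\}.
\]

\begin{lemme}\label{l:green}
We have $\|G_\ell\|\le C\Theta a^2H_\ell$. Under Assumption~\ref{h:H}, $\|G\|\le C\Theta a^2H$.
\end{lemme}

\pf{} \emph{Overdamped case.} If $\psi=0$ on $\Sigma_0$, then \eqref{eq:slice} gives, for $z\le\ell+1$,
\[
s(z)\psi_z^2\le s(z)\int_0^z\frac{dz'}{s(z')}\int_0^zs(z')(\partial_{z'}\psi_{z'})^2dz'\le4\Gamma aH_\ell\|\nabla\psi\|^2 .
\]
Integrate in $z$ and add the first inequality of \eqref{eq:slice}. We get $\gamma\|\psi\|^2\le5\Gamma a^2H_\ell\|\nabla\psi\|^2$. This bounds the lowest eigenvalue of the killed generator from below, and hence bounds $\|G_\ell\|$. For $G$, integrate from $0$ when $z\le N$ and from $a$ when $z\ge N$.

\emph{Kinetic case.} For $G_\ell$, put $F=A$. For $G$, put $F=A\cup B$ and $\ell=a-1$. In the rest of this proof, $V$, $\mu$, $s$ and $\G$ include the confining terms. These terms are convex and depend only on $q_1$. So \eqref{eq:slice}, Lemma~\ref{l:mom} and the bound $\nabla^2V\ge-I$ remain valid. We first show that
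\begin{equation}\label{eq:hardy}
\|\psi\|^2\le\Lambda\big(\|\nabla\psi\|^2+\|\one_F\psi\|^2\big),
\end{equation}
with $\Lambda=C\Gamma a^2H_\ell$ if $F=A$, and $\Lambda=C\Gamma a^2H$ if $F=A\cup B$.

The unconfined free energy is $1$-Lipschitz and $U$ grows quadratically. Therefore
\[
\int_{z'}^\infty(z+2)s(z)\,dz\le Ca^2H_\ell\,s(z')\qquad\text{for }z'\ge-1.
\]
For $z\ge0$ and $z_0\in[-1,0]$, we also have
\[
\psi_z^2\le2\psi_{z_0}^2+2(z+1)\int_{-1}^z(\partial_{z'}\psi_{z'})^2dz' .
\]
Multiply by $s(z)$, integrate in $z$ and $z_0$, and use \eqref{eq:slice}. This proves \eqref{eq:hardy} for $F=A$. For $F=A\cup B$, argue in the same way for $z\in[0,N]$, and symmetrically for $z\in[N,a]$ with $z_0\in[a,a+1]$.

Let $u$ be smooth with compact support, and let $\varepsilon\in(0,1)$. Set $f=(\varepsilon+\one_F-\G)u$ and $I^2=\|f\|\,\|u\|/\gamma$. The energy identity
\[
\gamma\|\nabla_vu\|^2+\varepsilon\|u\|^2+\|\one_Fu\|^2=\langle f,u\rangle
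\]
gives $\|\nabla_vu\|\le I$, $\|\one_Fu\|\le I$ and $\|\G u\|\le\|f\|+2I$.

Let $\phi$ solve $(\one_F-\Delta_V)\phi=\bar u$. By \eqref{eq:hardy}, $\|\nabla\phi\|^2+\|\one_F\phi\|^2\le\Lambda\|\bar u\|^2$. Bochner's formula then gives
\[
\|\nabla^2\phi\|^2\le\|\Delta_V\phi\|^2+\|\nabla\phi\|^2\le C\Lambda\|\bar u\|^2.
\]
Applying Lemma~\ref{l:mom} with $\Psi=\nabla\phi$, we get
\[
\|\bar u\|^2=\langle\bar u,\one_F\phi\rangle-\langle\bar u,\Delta_V\phi\rangle\le C\sqrt\Lambda\,\|\bar u\|\,(I+\|f\|).
\]
The Gaussian Poincar\'e inequality gives $\|u-\bar u\|\le I$. Hence $\|u\|\le C\sqrt\Lambda\,(I+\|f\|)$. By the definition of $I$, this implies $\|u\|\le C\Lambda\gamma^{-1}\|f\|$.

Smooth compactly supported functions form a core for $\G$ in $L^2$ \cite[Chapter 5]{HN}. Therefore $\|(\varepsilon+\one_F-\G)^{-1}\|\le C\Lambda/\gamma$. By the Feynman--Kac formula, this resolvent dominates the Green operator of the process killed on $F$ and discounted at rate $\varepsilon$. Letting $\varepsilon\to0$ concludes the proof. \qed

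\subsection{Proof of Theorem \ref{th:time}}\label{sec:time}
\emph{Lower bound on $c_\ell$.} Consider the time spent in $S_\ell$ by a reversal started from $\nu_\ell$. By \eqref{eq:kac}, its mean is $\pi(S_\ell)/c_\ell$ and its second moment is $2\langle\one_{S_\ell},G_\ell\one_{S_\ell}\rangle/c_\ell$. Comparing the second moment with the square of the mean gives
\begin{equation}\label{eq:cl}
c_\ell\ge\frac{\pi(S_\ell)}{2\|G_\ell\|}.
\end{equation}
Assumption~\ref{h:H} implies $H_\ell\le eH$ for $\ell\le N$, and $H_{a-1}\le H^2s(a)/s(N)$. Moreover $\pi(S_{a-1})\ge s(a)/e$ and $\pi(b_\ell)\le Cs(\ell)$. Proposition~\ref{pr:exc}(i), Lemma~\ref{l:green} and \eqref{eq:cl} thus give
\begin{equation}\label{eq:ca}
c_a\ge\kappa c_{a-1}\ge\frac{s(N)}{C\Theta a^2H^2},\qquad c_\ell\le Cs(\ell).
\end{equation}

\emph{Number of trials.} In the idealized algorithm $\E J=nL$. The trials made at the initialization and at levels $\ell<N$ therefore number at most $n+nL/\kappa$ on average. By \eqref{eq:ca}, a trial at level $N$ reaches $B$ with probability $c_a/c_N\ge1/(C\Theta a^2H^2)$. Such a trial is accepted and never removed, so this happens at most $n$ times. By Wald's identity and Markov's inequality, with probability at least $0.98$ the idealized algorithm stops within
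\[
T=\lceil Cn\Theta a^2H^2\rceil
\]
trials. Since $L\le Ca$, its relative error is at most $\epsilon$ with probability at least $0.98$, provided that $C_1$ is large enough.

\emph{Duration of a run.} By Lemma~\ref{l:green}, $t_0=C\Theta a^2H$ bounds $\|G\|$ and all the $\|G_\ell\|$ with $\ell\le N$. Consider a run of either type, started from $\nu_\ell$ with $\ell\le N$. Let $\tau$ be its duration, $\tilde G$ its Green operator and $\mathsf m$ the invariant mass of the region in which it lives. By Kac's moment formula and \eqref{eq:kac},
\[
\E\tau^{j+1}=(j+1)!\;\nu_\ell(\tilde G^{j+1}1)\le(j+1)!\;t_0^{\,j}\,\mathsf m/c_\ell\qquad(j\ge0).
\]
Since $|s'|\le s$, we have $\mathsf m\le C\gamma^{-1}e^a\pi(S_\ell)$. Summing the series and using \eqref{eq:cl}, we get
\[
\E e^{\tau/(2t_0)}\le1+\frac{\mathsf m}{c_\ell t_0}\le C\Theta e^a .
\]

\emph{Conclusion.} We apply Proposition~\ref{pr:couple} with this $T$ and with $\delta=1/20$. Then $\log(1/\eta)\le C\log(a\Theta H/\epsilon)$, so the condition on $m$ holds if $C_2$ is large enough. If the seed of a trial has law $\nu_\ell$, each of its $m+1$ runs starts from $\nu_\ell$. The probability that one of them is longer than $t$ is thus at most $C(m+1)\Theta e^{a-t/(2t_0)}$. This is at most $\eta^2$ for $t=Ct_0\,a\log(a\Theta H/\epsilon)$.

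With probability at least $9/10$, Algorithm~\ref{algo} therefore returns an accurate estimate after a total time of at most $T(m+1)t$. This is the stated bound. \qed

\subsection{Proof of Proposition \ref{pr:example}}\label{sec:ex}
Let $q=(x,y)$, with $y$ on a circle, and let $h(y)=\sin^2(y/160)$. The length of the circle is one period of $h$. Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,1]$, $0\le\theta'\le1$ and $\theta(2)=0.8$. Take $V=\beta V_0$, where
\[
V_0(x,y)=x+(0.4-\theta(x))\,h(y),\qquad \xi=\beta x,\qquad a=2\beta .
\]
On $[0,2]$ we have $0\le\partial_xV_0\le1$. So Assumption~\ref{h:units} holds with $\gamma=1$ once lengths are multiplied by $\beta$. Assumption~\ref{h:H} holds with $N=a-1$ and $H=e$. Each conditional density is symmetric and unimodal on the circle. Integrating from its mode, as in Lemma~\ref{l:two}, bounds its Poincar\'e constant by the squared length of the circle. After rescaling, this gives $\Gamma\le C\beta^2$. We keep the unscaled variables below. Since $\min_yV_0(2,y)=1.6$, \eqref{eq:ca} gives
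\begin{equation}\label{eq:plow}
p\ge e^{-1.6\beta-o(\beta)}.
\end{equation}

On the rectangle $[0,2]\times[-32,32]$, we have $\partial_xV_0\ge0.96$ and $|\partial_yV_0|\le0.01$. There $\Delta_Ve^{\beta(0.8x+\lambda y)}\le0$ whenever $|\lambda|\le0.1$. By the maximum principle, on this rectangle,
\[
\PP_{(x,y)}(\tau_a<\tau_0)\le e^{0.8\beta(x-2)}+2e^{\beta(0.8x-3.2)}\cosh(0.1\beta y).
\]
For $x=1$ and $|y|\le16$, the right side is at most $3e^{-0.8\beta}$. From $\Sigma_1$, the line $x=1$ is reached before $A$ with probability $(e-1)/(e^\beta-1)$. Let $E$ be the set of trajectories that first hit this line with $|y|\le16$. Then
\[
\PP(E,\ X\ge a)\le Ce^{-1.8\beta}.
\]

For $x\le1$ the two coordinates evolve independently, and under $\nu_1$ the second one has its stationary law, proportional to $e^{-0.4\beta h}$. Until all $n$ particles have reached $x=1$, the decisions of the usual algorithm depend only on the first coordinates, stopped at $1$, and on the choices of parents. Given these, the second coordinate is stationary along each line of descent. Each of the $n$ entrance points on $x=1$ therefore has $|y|>16$ with probability at most $e^{-c'\beta}$, for some $c'>0$. All later particles inherit one of these points. So, outside an event of probability at most $nMe^{-c'\beta}$, all the final particles of all $M$ realizations belong to $E$.

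The usual algorithm is unbiased for path observables (\cite{BGGLR}; see also \cite[Section 2]{CDGR}):
\[
\E\Big[\hat p\;\frac1n\sum_{i=1}^n\one_E(\omega_i)\Big]=\PP(E,\ X\ge a).
\]
By Markov's inequality, the average of the $M$ estimates exceeds $e^{-1.7\beta}$ with probability at most $nMe^{-c'\beta}+Ce^{-0.1\beta}$. Together with \eqref{eq:plow}, this proves the proposition for $c$ small enough. \qed

\end{document}
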